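\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,bm}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\He}{\mathrm{H}}
\newcommand{\id}{\mathbf{I}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\nS}{\mathrm{S}}
\newcommand{\nR}{\mathrm{R}}
\newcommand{\nD}{\mathrm{D}}
\newcommand{\RA}{R_\mathrm{A}}
\newcommand{\RB}{R_\mathrm{B}}
\newcommand{\Cv}{\bm C_{\bm v}}
\newcommand{\Cw}{\bm C_{\bm w}}
\newcommand{\Ch}{\bm C^{1/2}}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}
\title{Convexity of the Partial Decode-and-Forward Rate Maximization
in the Gaussian MIMO Relay Channel via a Block Determinant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hellings, Gest, Wiegart, and Utschick showed that a primal decomposition
turns the maximization of the partial decode-and-forward (PDF) rate in the
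Gaussian multiple-input multiple-output (MIMO) relay channel into a convex
program, provided that the innovation covariance matrix is kept
positive-definite. Their proof imports a strong duality theorem for a
nonconvex broadcast problem. We give a short direct proof. Given two feasible
transmit covariance matrices, we write down two new ones that satisfy the
averaged constraint and have the same total objective value. This is verified
by evaluating a single block determinant. No duality, optimality conditions,
channel enhancement, or extremal entropy inequality is needed, and singular
covariance matrices are covered as well. Independently of this, we derive the
generalized eigenvalue solution of the inner problem in a few lines.
\end{abstract}

\begin{IEEEkeywords}
Convex optimization, MIMO relay channel, partial decode-and-forward,
primal decomposition, Schur complement.
\end{IEEEkeywords}

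\section{Introduction}
In the partial decode-and-forward (PDF) scheme, which goes back to
\cite{CoGa79}, a relay helps with one part of a message and treats the other
part as noise. In the Gaussian MIMO relay channel, this scheme comes within a
constant gap of the capacity \cite{JiKi}, and its rate is maximized by Gaussian
inputs \cite{GeHeWeUt}. However, the undecoded part contributes a
log-determinant with a negative sign, so that the rate is not concave in the
transmit covariance matrices.

Building on \cite{HeGeWeUt14,WiHeUt16}, Hellings, Gest, Wiegart, and Utschick
\cite{HGWU} dealt with this by optimizing the sum of two covariance matrices in
an outer problem and the splitting of this sum in an inner problem. Their main
result \cite[Th.~1]{HGWU} is that the outer problem is convex if the
eigenvalues of the sum are bounded from below by some $\varepsilon>0$. The
difficulty is to show that the optimal value of the nonconvex inner problem is
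a concave function of the sum.

We know of three routes to this fact. The first, taken in \cite{HGWU},
identifies the inner problem with a broadcast sum rate maximization and cites
\cite{DoRiUt16} for its zero duality gap. The work is then done by the minimax
uplink--downlink duality developed there (see \cite{ShYu} for a recent treatment
of uplink--downlink duality via optimality conditions). The second route
combines time-sharing with the optimality of Gaussian inputs under a covariance
constraint \cite{LiSh,GeHeWeUt,GeNa}, which is an extremal theorem over all
input distributions. The third exhibits the optimal value as a minimum of
concave upper bounds, obtained from a least favorable noise correlation
\cite{KhWo,LiSh} or from an enhanced channel \cite{BuLiPoSh09},
\cite[Sec.~IV]{HGWU}. To show that such bounds are tight, one solves the inner
problem or analyzes optimality conditions.

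In this paper, we verify concavity directly by means of an identity that holds
for any two covariance matrices, whether they are optimal or not. The idea
comes from Geng and Nair \cite{GeNa}, who rotate two independent inputs and
condition each rotated input on a channel output of the other. Arguments of this
kind were also used in \cite{LaNaYa22} to show that certain log-determinant
problems have a unique local maximizer. Our contribution is the observation that
this step alone, applied to two Gaussian inputs with different covariance
matrices, proves the convexity theorem and reduces to one block determinant.
The rest of the argument in \cite{GeNa} (concave envelopes, existence of a
maximizing distribution, and a characterization of the Gaussian distribution or
a central limit theorem) is not needed.

Section~\ref{sec:model} states the optimization problem, and
Section~\ref{sec:outer} contains the complete proof of the convexity theorem
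for all $\varepsilon\geq0$. Section~\ref{sec:inner}, which is not used in that
proof, gives a short derivation of the other theorem of \cite{HGWU}, the
explicit solution of the inner problem.

\emph{Notation:}
The symbols $\id$ and $\zero$ denote identity and zero matrices, $\bm A^\He$ is
the conjugate transpose, and $\bm A^+$ is the pseudoinverse. We write
$\bm A\succeq\bm B$ ($\bm A\succ\bm B$) if $\bm A-\bm B$ is
positive-semidefinite (positive-definite), and $\Ch$ for the
positive-semidefinite square root. Recall that $\log\det$ is concave and
nondecreasing on the positive-definite matrices. In a Hermitian matrix
$\left[\begin{smallmatrix}\bm A&\bm B\\\bm B^\He&\bm E\end{smallmatrix}\right]$
with $\bm A\succ\zero$, the Schur complement of $\bm A$ is
$\bm S=\bm E-\bm B^\He\bm A^{-1}\bm B$. The block matrix has determinant
$\det\bm A\det\bm S$, and it is positive-semidefinite if and only if $\bm S$ is.

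\section{System Model and Problem Formulation}
\label{sec:model}
As in \cite{HGWU}, the relay $\nR$ and the destination $\nD$ receive
\begin{equation}
\bm y_\nR=\bm H_{\nR\nS}\bm x_\nS+\bm\eta_\nR,\qquad
\bm y_\nD=\bm H_{\nD\nS}\bm x_\nS+\bm H_{\nD\nR}\bm x_\nR+\bm\eta_\nD ,
\end{equation}
where the noise vectors are circularly symmetric Gaussian with covariance
matrix $\id$. The complex channel matrices may have any sizes and ranks. The
source $\nS$ sends $\bm x_\nS=\bm z+\bm w+\bm v$. Here, $\bm z$ is transmitted
coherently with $\bm x_\nR$, while $\bm w$ and $\bm v$ are independent new
signals with covariance matrices $\Cw$ and $\Cv$. The relay decodes $\bm w$, but
not $\bm v$. Let $\bm R$ be the joint covariance matrix of $\bm z$ and
$\bm x_\nR$, with diagonal blocks $\bm R_{11}$ and $\bm R_{22}$.

We abbreviate $\bm H_\nD=\bm H_{\nD\nS}$, $\bm H_\nR=\bm H_{\nR\nS}$, and
$\bm H=[\bm H_{\nD\nS}~\bm H_{\nD\nR}]$. For $\bm Q\succeq\zero$ and
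$k\in\{\nD,\nR\}$, define
\begin{equation}
r_k(\bm Q)=\log_2\det(\id+\bm H_k\bm Q\bm H_k^\He),\qquad
g(\bm Q)=r_\nD(\bm Q)-r_\nR(\bm Q).
\end{equation}
The problem studied in \cite{HGWU} is to maximize
$\min\{\RA(\Cv,\Cw),\RB(\Cv+\Cw,\bm R)\}$, where
\begin{align}
\RA(\Cv,\Cw)&=g(\Cv)+r_\nR(\Cv+\Cw),\\
\RB(\bm C,\bm R)&=\log_2\det(\id+\bm H_\nD\bm C\bm H_\nD^\He
                  +\bm H\bm R\bm H^\He),
\end{align}
over all $\Cv,\Cw,\bm R\succeq\zero$ that obey the power constraints
$\tr(\Cv+\Cw+\bm R_{11})\leq P_\nS$ and $\tr(\bm R_{22})\leq P_\nR$.

\section{Primal Decomposition and Convexity}
\label{sec:outer}
Both $\RB$ and the power constraints involve $\Cv$ and $\Cw$ only through their
sum, which is called the innovation covariance matrix \cite{HeGeWeUt14}. This
leads to the outer problem
\begin{equation}
\label{eq:outer}
\max_{(\bm C,\bm R)\in\mathcal P_\varepsilon}
\min\{\RA^\star(\bm C),\RB(\bm C,\bm R)\}
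\end{equation}
with the constraint set
\begin{equation}
\mathcal P_\varepsilon=\{(\bm C,\bm R)\mid
\bm C\succeq\varepsilon\id,~\bm R\succeq\zero,~
\tr(\bm C+\bm R_{11})\leq P_\nS,~\tr(\bm R_{22})\leq P_\nR\}
\end{equation}
and the inner problem
\begin{equation}
\label{eq:inner}
\RA^\star(\bm C)=\max_{\Cv,\Cw\succeq\zero}\RA(\Cv,\Cw)
\quad\text{s.t.}\quad\Cv+\Cw\preceq\bm C.
\end{equation}
Since $r_\nR$ is nondecreasing, $\Cw=\bm C-\Cv$ is optimal for any given $\Cv$.
Hence, \eqref{eq:outer} with $\varepsilon=0$ is equivalent to the original
problem, and
\begin{equation}
\label{eq:split}
\RA^\star(\bm C)=r_\nR(\bm C)+g^\star(\bm C)\qquad\text{with}\qquad
g^\star(\bm C)=\max_{\zero\preceq\bm Q\preceq\bm C}g(\bm Q).
\end{equation}
The feasible $\bm Q$ are exactly the matrices $\Ch\bm X\Ch$ with
$\zero\preceq\bm X\preceq\id$. (The range of a feasible $\bm Q$ lies in that of
$\bm C$, so that we can take $\bm X=(\Ch)^+\bm Q(\Ch)^+$.) Thus,
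\begin{equation}
\label{eq:param}
g^\star(\bm C)=\max_{\zero\preceq\bm X\preceq\id}g(\Ch\bm X\Ch)
\end{equation}
is the maximum of a jointly continuous function over a fixed compact set, and
is therefore continuous in $\bm C\succeq\zero$.

\begin{theorem}[{\cite[Th.~1]{HGWU} for $\varepsilon>0$}]
\label{th:cvx}
The function $\RA^\star$ is concave on the set of all $\bm C\succeq\zero$, and
\eqref{eq:outer} is a convex program for every $\varepsilon\geq0$.
\end{theorem}

\begin{IEEEproof}
The set $\mathcal P_\varepsilon$ is convex, $\RB$ and $r_\nR$ are concave, and
sums and minima preserve concavity. It remains to show that $g^\star$ is
concave, and by continuity, it suffices to check this at midpoints.

Let $\bm Q_1$ and $\bm Q_2$ attain $g^\star(\bm C_1)$ and $g^\star(\bm C_2)$.
Put $\bm M=\frac12(\bm Q_1+\bm Q_2)$, $\bm\Delta=\frac12(\bm Q_1-\bm Q_2)$, and
\begin{equation}
\bm S_k=\bm M-\bm\Delta\bm H_k^\He
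(\id+\bm H_k\bm M\bm H_k^\He)^{-1}\bm H_k\bm\Delta,
\qquad k\in\{\nD,\nR\}.
\end{equation}
As $\bm S_k$ is the Schur complement of the upper left block in
\begin{equation}
\begin{bmatrix}
\id+\bm H_k\bm M\bm H_k^\He&\bm H_k\bm\Delta\\
\bm\Delta\bm H_k^\He&\bm M
\end{bmatrix}
\succeq
\frac12\begin{bmatrix}\bm H_k\\\id\end{bmatrix}\bm Q_1
       \begin{bmatrix}\bm H_k\\\id\end{bmatrix}^\He
+\frac12\begin{bmatrix}\bm H_k\\-\id\end{bmatrix}\bm Q_2
       \begin{bmatrix}\bm H_k\\-\id\end{bmatrix}^\He
\succeq\zero,
\end{equation}
we have
\begin{equation}
\label{eq:feas}
\zero\preceq\bm S_k\preceq\bm M\preceq\tfrac12(\bm C_1+\bm C_2).
\end{equation}

For $k,\ell\in\{\nD,\nR\}$, consider
\begin{equation}
\label{eq:block}
d_{k\ell}:=\log_2\det
\begin{bmatrix}
\id+\bm H_k\bm M\bm H_k^\He&\bm H_k\bm\Delta\bm H_\ell^\He\\
\bm H_\ell\bm\Delta\bm H_k^\He&\id+\bm H_\ell\bm M\bm H_\ell^\He
\end{bmatrix}
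=r_k(\bm M)+r_\ell(\bm S_k),
\end{equation}
where the equality holds because the Schur complement of the upper left block
is $\id+\bm H_\ell\bm S_k\bm H_\ell^\He$. Swapping the block rows and the block
columns gives $d_{\nD\nR}=d_{\nR\nD}$. For $k=\ell$, the rule
$\det\left[\begin{smallmatrix}\bm A&\bm B\\\bm B&\bm A\end{smallmatrix}\right]
=\det(\bm A+\bm B)\det(\bm A-\bm B)$
gives $d_{kk}=r_k(\bm Q_1)+r_k(\bm Q_2)$. Therefore,
\begin{equation}
\label{eq:key}
g(\bm Q_1)+g(\bm Q_2)
=d_{\nD\nD}-d_{\nR\nR}
=(d_{\nD\nD}-d_{\nD\nR})+(d_{\nR\nD}-d_{\nR\nR})
\stackrel{\eqref{eq:block}}{=}g(\bm S_\nD)+g(\bm S_\nR).
\end{equation}
The left side equals $g^\star(\bm C_1)+g^\star(\bm C_2)$, and by
\eqref{eq:feas}, the right side is at most
$2g^\star(\frac12(\bm C_1+\bm C_2))$.
\end{IEEEproof}

\begin{remark}
To see the connection to \cite{GeNa}, let $\bm v_1$ and $\bm v_2$ be independent
Gaussian vectors with covariance matrices $\bm Q_1$ and $\bm Q_2$. Send
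$(\bm v_1+\bm v_2)/\sqrt2$ to receiver $k$ and, in a second channel use,
$(\bm v_1-\bm v_2)/\sqrt2$ to receiver $\ell$. Then, the block matrix in
\eqref{eq:block} is the joint covariance matrix of the two outputs, and
$\bm S_k$ is the conditional covariance matrix of the second input given the
first output. In these terms, \eqref{eq:key} is the Gaussian case, with equal
weights for the two receivers, of the chain rule calculation in the proof of
\cite[Claim~5]{GeNa}.
\end{remark}

\begin{remark}
The zero duality gap of \eqref{eq:inner}, from which the proof in \cite{HGWU}
starts, now follows as a consequence. At any $\widetilde{\bm C}\succ\zero$, the
concave function $\RA^\star$ has a supergradient $\bm\Omega$, and
$\bm\Omega\succeq\zero$ since $\RA^\star$ is nondecreasing. For all
$\Cv,\Cw\succeq\zero$, we thus have
\begin{equation}
\RA(\Cv,\Cw)\leq\RA^\star(\Cv+\Cw)\leq
\RA^\star(\widetilde{\bm C})
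+\tr\big(\bm\Omega(\Cv+\Cw-\widetilde{\bm C})\big),
\end{equation}
i.e., the Lagrangian with multiplier $\bm\Omega$ never exceeds the primal
optimum $\RA^\star(\widetilde{\bm C})$.
\end{remark}

\section{Solution to the Inner Problem}
\label{sec:inner}
The value $g^\star(\bm C)$ was computed in \cite{BuLiPoSh09} in the context of
the MIMO wiretap channel, and \cite[Th.~2]{HGWU} carries the result over to
\eqref{eq:inner}. Both works use an enhanced channel, whereas
\cite[Sec.~III]{KhKoKh} differentiates generalized singular values with respect
to the covariance matrix. Below, a change of variables in \eqref{eq:param}
reduces the enhancement step to a comparison of two diagonal matrices.

For $\bm C\succeq\zero$, let
\begin{equation}
\bm\Phi=\id+\Ch\bm H_\nD^\He\bm H_\nD\Ch,\qquad
\bm\Psi=\id+\Ch\bm H_\nR^\He\bm H_\nR\Ch.
\end{equation}
Since both matrices are positive-definite, there is an invertible $\bm F$ with
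\begin{equation}
\label{eq:gevd}
\bm F^\He\bm\Psi\bm F=\id,\qquad
\bm F^\He\bm\Phi\bm F=\bm\Lambda=\diag\{\lambda_i\}.
\end{equation}

\begin{theorem}[{\cite[Th.~2]{HGWU} for $\bm C\succ\zero$}]
\label{th:closed}
Let $\bm C\succeq\zero$, and let $\bm F$ and $\bm\Lambda$ satisfy
\eqref{eq:gevd}. Collect the columns of $\bm F$ with $\lambda_i>1$ in
$\bm F_1$, and put $\bar{\bm\Lambda}=\diag\{\max\{\lambda_i,1\}\}$. Then,
\begin{equation}
\RA^\star(\bm C)=\log_2\det\bar{\bm\Lambda}+r_\nR(\bm C),
\end{equation}
and $\Cv=\Ch\bm F_1\bm F_1^+\Ch$, $\Cw=\bm C-\Cv$ is an optimizer of
\eqref{eq:inner}. If no $\lambda_i$ exceeds one, $\bm F_1\bm F_1^+$ is to be
read as $\zero$.
\end{theorem}

\begin{IEEEproof}
We repeatedly use $\det(\id+\bm A\bm B)=\det(\id+\bm B\bm A)$. By this rule, the
objective in \eqref{eq:param} is $\log_2\rho(\bm X)$ with
\begin{equation}
\rho(\bm X)=\frac{\det(\id+(\bm\Phi-\id)\bm X)}{\det(\id+(\bm\Psi-\id)\bm X)}.
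\end{equation}
In view of \eqref{eq:split}, we have to show that the maximum of $\rho$ over
$\zero\preceq\bm X\preceq\id$ is $\det\bar{\bm\Lambda}$ and is attained at
$\bm F_1\bm F_1^+$.

\emph{Achievability:}
If no $\lambda_i$ exceeds one, then $\rho(\zero)=1=\det\bar{\bm\Lambda}$.
Otherwise, $\bm F_1^+=(\bm F_1^\He\bm F_1)^{-1}\bm F_1^\He$, the orthogonal
projector $\bm F_1\bm F_1^+$ is feasible, and $\bm F_1^+\bm F_1=\id$ yields
\begin{equation}
\rho(\bm F_1\bm F_1^+)
=\frac{\det(\bm F_1^+\bm\Phi\bm F_1)}{\det(\bm F_1^+\bm\Psi\bm F_1)}
=\frac{\det(\bm F_1^\He\bm\Phi\bm F_1)}{\det(\bm F_1^\He\bm\Psi\bm F_1)}
=\det\bar{\bm\Lambda}.
\end{equation}

\emph{Converse:}
By continuity, we may assume $\zero\prec\bm X\preceq\id$. Then,
$\id+(\bm\Phi-\id)\bm X=(\bm X^{-1}-\id+\bm\Phi)\bm X$, and likewise for
$\bm\Psi$. With $\bm Y=\bm F^\He(\bm X^{-1}-\id)\bm F\succeq\zero$ and
$\bm T=(\bar{\bm\Lambda}-\id)^{1/2}$, we obtain
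\begin{equation}
\rho(\bm X)=\frac{\det(\bm Y+\bm\Lambda)}{\det(\bm Y+\id)}
\leq\frac{\det(\bm Y+\id+\bm T^2)}{\det(\bm Y+\id)}
=\det\big(\id+\bm T(\bm Y+\id)^{-1}\bm T\big)
\leq\det\bar{\bm\Lambda},
\end{equation}
where the inequalities follow from
$\bm\Lambda\preceq\bar{\bm\Lambda}=\id+\bm T^2$ and $(\bm Y+\id)^{-1}\preceq\id$.
\end{IEEEproof}

\section{Conclusion}
The convexity of the decomposed PDF rate maximization is a consequence of the
identity \eqref{eq:key}, which replaces any two covariance matrices by two
matrices below their average without changing the sum of their objective
values. The proof uses no information about the optimizers of the inner problem
and no rank assumptions. It therefore applies to the exact problem with
$\varepsilon=0$ in the same way as to the approximation considered in
\cite{HGWU}.

\end{document}
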